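# A short proof of the distributional learnability of parallel multiple context-free grammars

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel multiple context-free grammars can describe both the interleaving and the copying found in natural languages. Clark and Yoshinaka (2014) showed that a distributional algorithm identifies those with the finite context property in the limit, from positive data and membership queries, with polynomial update time. We give a shorter, self-contained proof for the same algorithm and the same class. It rests on the observation that the contexts characterising a nonterminal already supply sentences from which its rules can be read off. Convergence then follows from two applications of one elementary lemma, without tracing a rule through a derivation tree.

**Keywords** Grammatical inference · Distributional learning · Finite context property

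## 1 Introduction and motivation

Some constructions in natural language interleave their constituents (Shieber 1985), and others appear to copy them (Kobele 2006). Parallel multiple context-free grammars, or PMCFGs (Seki et al. 1991), provide both operations. It is therefore of interest whether such grammars can be inferred from strings.

Clark and Yoshinaka (2014, Theorem 3 and Lemma 2) gave a positive answer for grammars in which the language of each nonterminal is picked out by a few contexts. Their proof recovers each target rule from a sentence derived with it, by following the copies of its output up a derivation tree. It then develops the notions of adequate context sets and fiducial sets of tuples, and shows separately that hypotheses which undergenerate or overgenerate are abandoned.

Much of this can be avoided. If we insert the output of a rule into the contexts that characterise its left-hand side, we obtain sentences displaying both the rule and those contexts. The same insertion shows that every surviving rule of the hypothesis is eventually tested on every input that matters. Thus one lemma serves for both halves of the argument.

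Section 2 fixes the notation and proves that lemma, and Sect. 3 illustrates its use. Section 4 contains the algorithm and the proof, which relies on no outside result. We compare the proof with earlier ones in Sect. 5.

## 2 Preliminaries

The definitions are those of Clark and Yoshinaka (2014). Throughout, we fix a finite alphabet $\Sigma$ and positive integers $p,q,r,s$.

A *$d$-word* is a $d$-tuple of words over $\Sigma$; we identify 1-words with words. A *pattern* is a string of letters and variables $x_1,x_2,\dots$. A *$d$-context* is a pattern whose variables are exactly $x_1,\dots,x_d$. It is *$r$-copying* if none of them occurs more than $r$ times.

For a $d$-context $c$ and a $d$-word $\mathbf v=(v_1,\dots,v_d)$, the word $c[\mathbf v]$ results from replacing each $x_i$ by $v_i$. For a set $C$ of $d$-contexts, $C[\mathbf v]=\{c[\mathbf v]\mid c\in C\}$. Relative to a language $L$, which will always be the learning target, we write

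$$C^\dagger=\{\mathbf v\mid C[\mathbf v]\subseteq L\}.$$

In particular $\{x_1\}^\dagger=L$. The tuples and contexts visible in a sample $D\subseteq\Sigma^*$ are

$$\begin{aligned}
\mathrm{Sub}(D)&=\{\mathbf v\mid c[\mathbf v]\in D\text{ for some 1-copying $d$-context $c$ with } d\le p\},\\
\mathrm{Con}(D)&=\{c\mid c\text{ is an $r$-copying $d$-context with $d\le p$, and }c[\mathbf v]\in D\text{ for some }\mathbf v\}.
\end{aligned}$$

Both sets grow with $D$.

**Lemma 1** *Let $C$ be a nonempty set of $r$-copying $d$-contexts, where $d\le p$. If $C[\mathbf v]\subseteq D$, then $C\subseteq\mathrm{Con}(D)$ and $\mathbf v\in\mathrm{Sub}(D)$.*

*Proof* The first claim holds by definition. For the second, take any $c\in C$. Keep one occurrence of each $x_i$ and overwrite the others with $v_i$. The resulting context $c'$ is 1-copying, and $c'[\mathbf v]=c[\mathbf v]\in D$. □

### 2.1 Parallel multiple context-free grammars

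A PMCFG $G$ has finitely many *nonterminals* $A$, each with a positive *dimension* $\dim A$. One of them, of dimension 1, is the *start symbol* $S$. It also has finitely many *rules*

$$A_0(\boldsymbol\pi)\ \text{:-}\ A_1(\mathbf y_1),\dots,A_k(\mathbf y_k)\qquad(k\ge0).\tag{1}$$

Here $\mathbf y_i$ is a tuple of $\dim A_i$ variables, and together these tuples list $x_1,\dots,x_d$ once each, in some order. The tuple $\boldsymbol\pi$ consists of $\dim A_0$ patterns whose concatenation is a $d$-context. Thus, as in Clark and Yoshinaka (2014), a rule may copy its inputs but never deletes them.

We write $\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]$ for the result of substituting each $\mathbf v_i$ for $\mathbf y_i$. A family of sets $X_A$ of $(\dim A)$-words is *closed* under rule (1) if

$$\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]\in X_{A_0}\quad\text{whenever }\mathbf v_i\in X_{A_i}\text{ for }1\le i\le k.$$

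The sets $\mathcal L(G,A)$ form the smallest family closed under all the rules. Equivalently, they consist of the tuples derivable by finitely many rule applications. The language of $G$ is $\mathcal L(G)=\mathcal L(G,S)$.

We call (1) a *$(q,r)$-rule* if $k\le q$ and the concatenation of $\boldsymbol\pi$ is $r$-copying. The class $\mathbb G(p,q,r)$ consists of the grammars whose dimensions are at most $p$ and whose rules are all $(q,r)$-rules.

## 3 Intuition

Consider the grammar for $L=\{ww\mid w\in\{a,b\}^+\}$ from Clark and Yoshinaka (2014, Example 8):

$$S(x_1x_1)\ \text{:-}\ A(x_1);\qquad A(x_1x_2)\ \text{:-}\ A(x_1),A(x_2);\qquad A(a)\ \text{:-};\qquad A(b)\ \text{:-}.$$

The language of $A$ is $\{x_1x_1\}^\dagger$, so a learner can use the context $x_1x_1$ as a name for $A$.

Apply the second rule to $a$ and $b$, and insert the output $ab$ into this context. The result $abab$ belongs to $L$, so the learner will see it sooner or later. It displays the name $x_1x_1$ as well as an instance of the rule's pattern. We never have to ask how $abab$ is derived from $S$, or whether its derivation uses the rule at all.

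Conversely, suppose that a conjectured rule has $A$ on its right-hand side, and let $u\in\{x_1x_1\}^\dagger$. Then $uu$ belongs to $L$, and once it has appeared the learner will test the rule on $u$. A rule that survives for ever has therefore passed every relevant test.

## 4 Learning target and algorithm

**Definition 1** A PMCFG $G$ with language $L$ has the *$(r,s)$-finite context property* if every nonterminal $A$ has a set $C_A$ of $r$-copying $(\dim A)$-contexts such that

$$1\le|C_A|\le s\qquad\text{and}\qquad\mathcal L(G,A)=C_A^\dagger.$$

The grammars in $\mathbb G(p,q,r)$ with this property form the class $\mathbb G(p,q,r,s)$.

Since $\{x_1\}^\dagger=L$, we may always take $C_S=\{x_1\}$.

### 4.1 Learning model

A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of members is $L$. After reading $w_n$, the learner may ask whether words of its choice belong to $L$, and then outputs a grammar $G_n$. It *identifies $L$ in the limit* if, on every presentation, the $G_n$ are eventually all the same grammar and that grammar generates $L$ (cf. Gold 1967). It identifies a class of grammars if it identifies each of their languages.

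The learner has *polynomial update time* if step $n$ takes time polynomial in $|w_1|+\dots+|w_n|$. In our time bounds, constant factors may depend on $p,q,r,s$, while the constants hidden in exponents are absolute.

### 4.2 Construction of hypothesis

The hypothesis $\mathcal H(D,E)$ depends on two finite samples $E\subseteq D\subseteq L$. The smaller one proposes rules and the larger one tests them.

For $1\le d\le p$, there is a nonterminal $[\![C]\!]$ of dimension $d$ for each set $C\subseteq\mathrm{Con}(E)$ of $d$-contexts with $1\le|C|\le s$. The start symbol is $[\![\{x_1\}]\!]$, which we include even when $E$ is empty. The rules are all the $(q,r)$-rules

$$[\![C_0]\!](\boldsymbol\pi)\ \text{:-}\ [\![C_1]\!](\mathbf y_1),\dots,[\![C_k]\!](\mathbf y_k)\tag{2}$$

over these nonterminals such that

- **(a)** $\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]\in\mathrm{Sub}(E)$ for some tuples of words $\mathbf v_1,\dots,\mathbf v_k$;
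- **(b)** $\boldsymbol\pi[\mathbf u_1,\dots,\mathbf u_k]\in C_0^\dagger$ whenever $\mathbf u_i\in C_i^\dagger\cap\mathrm{Sub}(D)$ for $1\le i\le k$.

This is exactly Clark and Yoshinaka's grammar $\mathcal G(K,F)$ for $K=\mathrm{Sub}(D)$ and $F=\mathrm{Con}(E)$. Their set $F_0$ of 0-contexts is then $E$, so (a) and (b) are the last two conditions in their construction.

**Lemma 2** *Let $m=2+\sum_{w\in D}|w|$. The grammar $\mathcal H(D,E)$ is finite and can be built, using membership queries, in time $m^{O(pqrs)}$. Whether it generates a given word $w$ can be decided in time $(m+|w|)^{O(pqrs)}$.*

*Proof* Let $T$ be the set of substrings of words in $D$, so that $|T|\le m^2$. Substitution deletes nothing. Hence if $c[\mathbf v]\in D$, then the components of $\mathbf v$ and the maximal variable-free blocks of $c$ lie in $T$. The same is true of the components of the $\mathbf v_i$ and the blocks of $\boldsymbol\pi$ in (a).

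Count each member of $T$, each of $x_1,\dots,x_{pq}$ and each punctuation mark as one token. A rule (2) contains at most $(q+1)s$ contexts, each with at most $pr$ variable occurrences, and a tuple $\boldsymbol\pi$ with at most $pqr$. If it satisfies (a), it can therefore be written with $O(pqrs)$ tokens. So can every tuple and context needed to evaluate $\mathrm{Sub}$, $\mathrm{Con}$, (a) and (b). There are $m^{O(pqrs)}$ such expressions, and a test $\mathbf u\in C^\dagger$ takes at most $s$ queries. Exhaustive search thus builds the grammar within the stated time.

Again because nothing is deleted, a derivation of $w$ uses only tuples of substrings of $w$. Starting from empty sets, apply the rules in rounds, recording only such tuples, until nothing new appears. Then $w$ is generated if and only if it has been recorded for the start symbol. Each nonterminal receives at most $(|w|+1)^{2p}$ tuples, every round but the last records a new one, and a round tries each rule on at most $(|w|+1)^{2pq}$ inputs. This gives the second bound. □

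### 4.3 Learning algorithm

Algorithm 1 is Clark and Yoshinaka's learner, written in terms of $D$ and $E$.

> **Algorithm 1** $\mathcal A(p,q,r,s)$
>
> Let $D_0=E_0=\varnothing$ and $G_0=\mathcal H(\varnothing,\varnothing)$. For $n=1,2,\dots$:
>
> 1. Let $D_n=D_{n-1}\cup\{w_n\}$.
> 2. If $D_n\subseteq\mathcal L(G_{n-1})$, let $E_n=E_{n-1}$. Otherwise *refresh*: let $E_n=D_n$.
> 3. Output $G_n=\mathcal H(D_n,E_n)$.

Note that $E_{n-1}\subseteq E_n\subseteq D_n$, and that every finite subset of $L$ is contained in $D_n$ for all large $n$.

**Theorem 1** (Clark and Yoshinaka 2014) *Every language generated by a grammar in $\mathbb G(p,q,r,s)$ is identified in the limit by $\mathcal A(p,q,r,s)$. The update time is polynomial, of degree $O(pqrs)$.*

*Proof* Lemma 2 gives the time bound. Let $G_*\in\mathbb G(p,q,r,s)$ generate $L$, with sets $C_A$ as in Definition 1 and $C_S=\{x_1\}$. Fix a presentation of $L$.

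*Step 1: there are finitely many refreshes.* Discard from $G_*$ the rules that have a nonterminal with empty language on the right. They can never be applied, so no $\mathcal L(G_*,A)$ changes. Consider a remaining rule (1), and write $C_i$ for $C_{A_i}$. Since $C_i^\dagger=\mathcal L(G_*,A_i)$,

$$\boldsymbol\pi[\mathbf u_1,\dots,\mathbf u_k]\in C_0^\dagger\quad\text{whenever }\mathbf u_i\in C_i^\dagger\text{ for }1\le i\le k.\tag{3}$$

Choose $\mathbf v_i\in\mathcal L(G_*,A_i)$ for $1\le i\le k$, and put $\mathbf v_0=\boldsymbol\pi[\mathbf v_1,\dots,\mathbf v_k]$. Then $\mathbf v_i\in C_i^\dagger$ for $0\le i\le k$, so

$$C_0[\mathbf v_0]\cup\dots\cup C_k[\mathbf v_k]$$

is a finite subset of $L$. Let $W$ be the union of these sets, one for each rule.

Suppose that $W\subseteq E_n$. For each rule, Lemma 1 gives $C_0,\dots,C_k\subseteq\mathrm{Con}(E_n)$ and $\mathbf v_0\in\mathrm{Sub}(E_n)$. So the corresponding rule (2) uses nonterminals of $G_n$ and satisfies (a), and it satisfies (b) by (3). Renaming each $A$ as $[\![C_A]\!]$ therefore turns every derivation of $G_*$ into one of $G_n$. Hence $L\subseteq\mathcal L(G_n)$, and there is no refresh at step $n+1$.

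Eventually $W\subseteq D_n$. Any refresh from then on puts $W$ into $E_n$ permanently, and so is the last.

*Step 2: the outputs converge to a grammar $H$ with $L\subseteq\mathcal L(H)$.* After the last refresh, the nonterminals and condition (a) are fixed, while (b) can only become stricter. The finite set of rules can thus only shrink. So there are $n_0$ and $H$ such that $G_n=H$ for all $n\ge n_0$. The absence of further refreshes means that $D_n\subseteq\mathcal L(H)$ for all large $n$, whence $L\subseteq\mathcal L(H)$.

*Step 3: $\mathcal L(H)\subseteq L$.* Take a rule (2) of $H$ and any tuples $\mathbf u_i\in C_i^\dagger$, $1\le i\le k$. The finite set

$$C_1[\mathbf u_1]\cup\dots\cup C_k[\mathbf u_k]$$

lies in $L$, and hence in $D_n$ for some $n\ge n_0$. By Lemma 1, every $\mathbf u_i$ belongs to $\mathrm{Sub}(D_n)$. As the rule is present in $G_n$, condition (b) gives $\boldsymbol\pi[\mathbf u_1,\dots,\mathbf u_k]\in C_0^\dagger$.

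The sets $C^\dagger$ are thus closed under the rules of $H$. The sets $\mathcal L(H,[\![C]\!])$ form the smallest such family, so $\mathcal L(H)\subseteq\{x_1\}^\dagger=L$. □

## 5 Discussion and conclusion

### 5.1 Related work

The theorem and the algorithm are due to Clark and Yoshinaka (2014), who built on the context-free learners of Clark (2010) and Yoshinaka (2011). The overwriting of surplus variables in our Lemma 1 also appears in their paper, as do the simulation of $A$ by $[\![C_A]\!]$ and the fact that tuples in $C^\dagger$ eventually reach the learner. Our proof is simpler in three places.

- **Finding the rules.** Their Lemma 1, whose proof is sketched, tracks a rule application through a complete derivation. Their Lemma 6 then requires an *adequate* context set, containing all the characterising contexts and a sentence derived with each rule. Step 1 instead applies the characterising contexts to the output of the rule itself. This yields nonterminals and rules together, and needs neither the lemma on derivations nor reachability from the start symbol.
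- **Undergeneration.** Their Lemma 7 shows that an undergenerating hypothesis must change. We need no counterpart, because once refreshes have stopped the learner's own test gives $L\subseteq\mathcal L(H)$.
- **Overgeneration.** Their Lemmas 4, 5 and 8 analyse incorrect rules in intermediate hypotheses and the *fiducial* sets that remove them. We obtain convergence from finiteness alone, and then make a single closure check on the limit grammar.

Several other ingredients have earlier sources. Treating the sets $C^\dagger$ as a closed family, or pre-fixed point, follows the context-free analysis of Kanazawa and Yoshinaka (2017); see also Kanazawa (2023). The general strategy of adding Horn clauses when too little is derived, and removing those that are refuted, goes back to Shapiro (1981). The recogniser in Lemma 2 is a naive version of the tabular method of Seki et al. (1991).

Other later work has widened the scope of the method. Yoshinaka (2015) gives a uniform account for many formalisms, Clark et al. (2016) treat nonlinear tree grammars, and Shoudai et al. (2026) treat graph languages. We know of no earlier proof of Theorem 1 that obtains its rules as in Step 1.

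### 5.2 Amount of data and scope of the learner

The proof also recovers Clark and Yoshinaka's conclusion that a correct grammar can be built from few examples. The set $W$ contains at most $(q+1)s$ words per target rule. Fix a finite $E$ with $W\subseteq E\subseteq L$. As in Step 3, any rule of $\mathcal H(E,E)$ that violates (3) is removed by adding at most $qs$ words of $L$ to $D$. By Lemma 2, a number of words polynomial in the size of $E$ removes all such rules. The arguments of Steps 1 and 3 then give $\mathcal L(\mathcal H(D,E))=L$. As in the original, this bounds the number of examples and not their lengths.

The proof uses less than Definition 1 provides. Following Kanazawa and Yoshinaka (2017), say that a grammar has the *very weak* $(r,s)$-finite context property if it has sets $C_A$ as in Definition 1, with the equalities $\mathcal L(G,A)=C_A^\dagger$ replaced by two requirements: $C_S=\{x_1\}$, and the sets $C_A^\dagger$ are closed under the rules. Their characterisation for context-free grammars then extends to PMCFGs.

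**Corollary 1** *The learner $\mathcal A(p,q,r,s)$ identifies a nonempty language $L$ if and only if $L$ is generated by a grammar in $\mathbb G(p,q,r)$ with the very weak $(r,s)$-finite context property.*

*Proof* For such a grammar $G_*$, closure is condition (3), and it implies $\mathcal L(G_*,A)\subseteq C_A^\dagger$. Step 1 uses the equalities of Definition 1 only through these two facts, and Steps 2 and 3 do not mention $G_*$. Conversely, if the learner converges to a grammar $H$ for $L$, then Step 3 shows that $H$ has the property, with the set $C$ assigned to $[\![C]\!]$. □

### 5.3 Conclusion

Copying can make the route from a rule to a complete sentence complicated, but the proof of learnability need not follow that route. The contexts that name a nonterminal place each of its tuples directly in a sentence. This one fact explains both why the learner finds the rules it needs and why the rules it keeps are safe.

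## References

Clark, A. (2010). Learning context free grammars with the syntactic concept lattice. In *Proceedings of ICGI 2010* (pp. 38–51). Berlin: Springer.

Clark, A., Kanazawa, M., Kobele, G. M., & Yoshinaka, R. (2016). Distributional learning of some nonlinear tree grammars. *Fundamenta Informaticae*, *146*(4), 339–377.

Clark, A., & Yoshinaka, R. (2014). Distributional learning of parallel multiple context-free grammars. *Machine Learning*, *96*, 5–31.

Gold, E. M. (1967). Language identification in the limit. *Information and Control*, *10*(5), 447–474.

Kanazawa, M. (2023). Learning context-free grammars from positive data and membership queries. Invited paper, *WoLLIC 2023*.

Kanazawa, M., & Yoshinaka, R. (2017). The strong, weak, and very weak finite context and kernel properties. In *Proceedings of LATA 2017*, LNCS 10168 (pp. 77–88). Springer.

Kobele, G. (2006). *Generating copies: an investigation into structural identity in language and grammar*. PhD thesis, University of California, Los Angeles.

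Seki, H., Matsumura, T., Fujii, M., & Kasami, T. (1991). On multiple context-free grammars. *Theoretical Computer Science*, *88*(2), 191–229.

Shapiro, E. Y. (1981). *Inductive inference of theories from facts*. Research Report 192, Department of Computer Science, Yale University.

Shieber, S. M. (1985). Evidence against the context-freeness of natural language. *Linguistics and Philosophy*, *8*, 333–343.

Shoudai, T., Matsumoto, S., Suzuki, Y., & Uchida, T. (2026). Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333.

Yoshinaka, R. (2011). Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *Developments in Language Theory*, LNCS 6795 (pp. 429–440). Berlin: Springer.

Yoshinaka, R. (2015). General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language* (pp. 87–98).
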